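# How Many Tests Can a Dependence-Adjusted Combination Use? Minimax Power for Correlated Normal Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much power can be guaranteed by a dependence-adjusted combination test, in which a monotone function of $k$ $p$-values is referred to its true null distribution. We consider one-sided, jointly normal statistics with unit variances and a common mean. An unknown set of $N$ of them is independent, and all other correlations are arbitrary. With weights tailored to the correlation matrix, Stouffer's method has the power of $N$ independent tests. When $N=o(k)$, we show that the best monotone function chosen without that matrix guarantees the power of only $(1+o(1))\log k/\log(k/N)$ independent tests, even with exact calibration. Thus, for fixed $\gamma<1$, $k^\gamma$ independent tests are asymptotically worth $1/(1-\gamma)$ tests. The minimum $p$-value attains this limit, although every component carries the same signal. In the same regime, the equally weighted Fisher, Stouffer, double-exponential, Cauchy and harmonic mean methods guarantee no more than a single test. If $N\le k^\gamma$ and the monotone function is learned from $B$ null replicates, the best guaranteed number has order $\min\{N,1+B/\log k\}$. For fixed monotone functions, we also find the optimal order for every $N$.

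**Keywords:** Combination of dependent $p$-values; Effective number of tests; Minimax power; Parametric bootstrap.

## 1 Introduction

A microbiome association study often applies many tests to one dataset, by varying the taxon, the distance or a tuning parameter. Some of these tests bring new information, while others nearly repeat one another. A good combined test should benefit from the first kind without being dominated by the second.

Much of the literature on dependent combinations concerns size. The Cauchy method (Liu and Xie, 2020) and the harmonic mean (Wilson, 2019) rely on tail approximations, whose scope is studied by Gui et al. (2025), Ota (2026) and Yang and Xue (2026). Yu et al. (2024) take another route. They keep the monotone combining function $g_c$ used for independent studies and replace its reference distribution by the true null distribution, estimated by a parametric bootstrap. For two normal statistics with a common mean and variance, their Section 6.1 shows that a single function, Stouffer's, gives the most powerful test whatever the correlation. In that example, adjusting the reference distribution is all that efficiency requires.

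We ask how far this conclusion extends to many tests when $g_c$ is chosen as well as possible. We keep the model of one-sided, jointly normal statistics with a common mean and unit variances. We assume only that some $N$ of the $k$ statistics are independent, and we judge a method by its worst power over all such correlation matrices. There are four contributions.

*First*, we find the limiting minimax power over all monotone combining functions when $N=o(k)$. It is the power of $\log k/\log(k/N)$ independent tests. The bound covers asymmetric and discontinuous functions, and it lets the critical value depend on the true correlation matrix. If $N\le k^\gamma$ for a fixed $\gamma<1/2$, it covers non-monotone functions too.

*Second*, we let the bootstrap replicates select the monotone function. For $N\le k^\gamma$ with fixed $\gamma<1$, each additional effective test costs order $\log k$ replicates, until order $N$ is reached.

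*Third*, we compare the standard methods. The minimum $p$-value is asymptotically minimax for $N=o(k)$, although it is usually recommended for sparse signals. For $N\le k^\gamma$, five common equally weighted sums can be reduced to the power of one test.

*Fourth*, we obtain the minimax order for fixed monotone functions at every $N$. An order statistic of the $p$-values attains it.

Several earlier works are close to ours. Tian et al. (2023) study generalized means of $p$-values under equicorrelated normal models. Szabó et al. (2023) prove lower bounds for combinations of independent studies, where the loss comes from reducing multivariate data to one number per study. No such reduction occurs here, since the $p$-values determine the statistics. We know of no earlier minimax power bound over all combining functions with exact calibration under dependence.

The impossibility bounds are the main new results. Their construction uses the fact that a rare normal component with larger variance can be undetectable (Cai et al., 2011). We must also handle mixtures that are detectable, and critical values that know the location of the rare component. The matching guarantee for the minimum $p$-value is a short consequence of Ehrhard's inequality, used in a similar way by Paouris and Valettas (2018). Ding et al. (2015, Question 1.7 of the arXiv version) proposed the equicorrelated field with the same variance split as extremal for deviations of Gaussian maxima.

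Section 2 states the framework and the main bounds. Section 3 realizes the model in an association study. Section 4 compares combination methods, and Section 5 concludes. All proofs are in the appendices.

## 2 Methodology

### 2.1 Revisiting the Dependence-Adjusted Combination Framework

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$. Fix a level $0<\alpha\le1/2$ and a target power $\beta\in(\alpha,1)$, and write $z_\alpha=\Phi^{-1}(1-\alpha)$. We observe
$$
Z\sim N_k(\mu\mathbf 1,\Sigma),\qquad p_i=\bar\Phi(Z_i),
$$
and test $\mu=0$ against $\mu>0$. The matrix $\Sigma$ belongs to
$$
\mathcal C(k,N)=\{k\times k\text{ correlation matrices with an }N\times N\text{ identity principal submatrix}\}.
$$

Let $g_c$ be nondecreasing in each coordinate. The dependence-adjusted test of Yu et al. (2024) rejects when
$$
\widetilde G_c(g_c(p))\le\alpha,\qquad \widetilde G_c(t)=\mathbb P_{0,\Sigma}(g_c(p)\le t).\tag{2.1}
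$$

Our impossibility bounds apply to a larger class. Let $Y=(Y^1,\dots,Y^B)$ consist of $B\ge0$ independent $N_k(0,\Sigma)$ replicates, independent of $Z$. A *$B$-replicate combination test* rejects when
$$
g_c(p;Y)\le c(\Sigma,Y),\tag{2.2}
$$
where $g_c$ is measurable and nondecreasing in each $p_i$. Both sides may use an independent random seed, and the inequality may be made strict for some values of $\Sigma$, $Y$ and the seed. We require only that the overall rejection probability at $\mu=0$ be at most $\alpha$ for every $\Sigma\in\mathcal C(k,N)$.

The critical value may use the true $\Sigma$, whereas the combining function sees $\Sigma$ only through $Y$. The case $B=0$ includes (2.1). It also includes any level-$\alpha$ Monte Carlo calibration of a fixed $g_c$, because calibration replicates can be generated from $\Sigma$ and the seed.

Define the minimax power
$$
\Pi_B(k,N,\mu)=\sup_{\text{tests (2.2)}}\ \inf_{\Sigma\in\mathcal C(k,N)}\mathbb P_{\mu,\Sigma}(\text{reject}),
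$$
which is nondecreasing in $\mu$. The most powerful test based on $m$ independent statistics has power $\Phi(\mu\sqrt m-z_\alpha)$. We therefore define the *effective number of tests* by
$$
\mathcal E_B(k,N)=\left(\frac{z_\alpha+\Phi^{-1}(\beta)}{\inf\{\mu>0:\Pi_B(k,N,\mu)\ge\beta\}}\right)^2 .
$$
The effective number of a particular test is defined in the same way from its worst power.

We always have
$$
1\le\mathcal E_B(k,N)\le N.\tag{2.3}
$$
For the first inequality, use $p_1$ alone. For the second, take $Z_1,\dots,Z_N$ independent and $Z_N=\dots=Z_k$, and apply the Neyman–Pearson lemma. If $g_c$ could depend on $\Sigma$, Stouffer's method on the independent statistics would attain $N$.

### 2.2 The Minimax Power of a Combining Function

Throughout, put
$$
L=\log(k/N),\qquad s=\sqrt{L/\log k}.
$$

**Theorem 1.** *Let $k\to\infty$ with $1\le N=o(k)$ and $B=o(L)$, allowing $B=0$. Fix $h>0$.*

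*(i) We have $\Pi_B(k,N,hs)\to\Phi(h-z_\alpha)$. Consequently,*
$$
\mathcal E_B(k,N)=(1+o(1))\,\frac{\log k}{\log(k/N)}.
$$

*(ii) The worst power at $\mu=hs$ of test (2.1) with $g_c(p)=\min_i p_i$ has the same limit.*

*(iii) If $N\le k^\gamma$ for a fixed $\gamma<1/2$, the limiting power in (i) is unchanged when all measurable functions $g_c$ are allowed.*

In particular, if $N=k^{\gamma+o(1)}$ with $0\le\gamma<1$, then for every fixed $\mu>0$,
$$
\Pi_0(k,N,\mu)\longrightarrow\Phi\!\left(\frac{\mu}{\sqrt{1-\gamma}}-z_\alpha\right).\tag{2.4}
$$
For example, $\sqrt k$ independent tests are worth two in the limit. No fixed monotone function is uniformly consistent in (2.4), although the number of independent tests grows polynomially when $\gamma>0$.

The least favorable matrices are nonsingular and have nonnegative entries. A random set of slightly more than $N$ statistics is independent. The others share one factor, with correlation $\rho$ just below $s^2$.

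Given that factor, the correlated statistics have variance $1-\rho$. Their range still covers that of the independent statistics, because $(1-\rho)\log k>\log N$. The proof shows that a monotone function then responds to the factor almost exactly as it responds to $\mu$. The problem thus reduces to a single $N(\mu,\rho)$ observation.

### 2.3 Learning the Combining Function from Null Replicates

Algorithm 1 of Yu et al. (2024) uses its replicates only to estimate $\widetilde G_c$. Replicates can also be used to select weights. For $B\ge1$, let $\widehat\Sigma=B^{-1}\sum_bY^b(Y^b)'$, and define
$$
\widehat w\in\arg\min\{w'\widehat\Sigma w:w\ge0,\ \mathbf 1'w=1\},\qquad
g_c(p;Y)=\sum_i\widehat w_i\Phi^{-1}(p_i).\tag{2.5}
$$
We take the minimizer of least Euclidean norm and calibrate by (2.1), conditionally on $Y$. These are the minimum-variance portfolio weights without short sales; see Fan et al. (2012).

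**Theorem 2.** *Fix $\gamma\in(0,1)$. For all $k\ge2$, $1\le N\le k^\gamma$ and $B\ge0$,*
$$
\mathcal E_B(k,N)\asymp\min\left\{N,\ 1+\frac{B}{\log k}\right\},
$$
*with constants depending only on $\alpha,\beta,\gamma$. For $B\ge1$, test (2.5) attains this order.*

When $N\to\infty$ in this range, order $N\log k$ replicates are therefore necessary and sufficient for a test (2.2) to come within a constant factor of the effective number $N$.

## 3 An Application to Microbiome Association Tests

The matrices behind Theorem 1 can arise from marginal score tests on one compositional dataset. Consider the model $y=Xa+Ob+\epsilon$ with $\epsilon\sim N_n(0,I)$. Here $X$ has $q$ columns, including an intercept, and $O$ contains the relative abundances of $k+1$ taxa. Suppose $n\ge k+q$.

Given a nonsingular correlation matrix $\Sigma$, choose unit vectors $x_1,\dots,x_k$ orthogonal to the columns of $X$, with Gram matrix $\Sigma$. Let the $i$th column of $O$ be $\mathbf 1/(k+1)+cx_i$ for $i\le k$, and let the last column make each row sum to one. All abundances are positive if $c>0$ is small.

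The score statistic for taxon $i$ is $Z_i=x_i'y$. If $(b_1,\dots,b_k)'=(\mu/c)\Sigma^{-1}\mathbf 1$ and $b_{k+1}=0$, then $Z\sim N_k(\mu\mathbf 1,\Sigma)$. Moreover, the parametric bootstrap from the fitted null model produces exact $N_k(0,\Sigma)$ replicates.

The loss in Theorem 1 thus occurs even when the bootstrap distribution is exact. In this example an analyst can avoid the loss by computing weights from the design. It cannot be avoided by a method that uses the design only for calibration.

## 4 Efficiency of Various Combination Methods

### 4.1 Sums of Transformed $p$-Values

Consider the equally weighted Fisher, Stouffer, double-exponential, Cauchy and harmonic mean methods in Table 1 of Yu et al. (2024), oriented so that small $p$-values favor rejection.

**Proposition 1.** *Fix $\gamma\in(0,1)$ and $\mu>0$, and let $k\to\infty$ with $N\le k^\gamma$. There are matrices $\Sigma\in\mathcal C(k,N)$ under which each of these five methods, calibrated by (2.1), has power tending to $\Phi(\mu-z_\alpha)$.*

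For instance, take $N=\lfloor k^{0.9}\rfloor$, $\mu=1$ and $\alpha=0.05$. The limiting worst power is about $0.94$ for the minimum $p$-value and at most about $0.26$ for each of the five sums. This does not conflict with the optimality of Stouffer's method when its weights are tailored to $\Sigma$.

### 4.2 The Optimal Order for Every Number of Independent Tests

When nearly all tests are independent, one can do better than the minimum $p$-value. Put $d=k-N$.

**Theorem 3.** *For all $k\ge4$ and $1\le N\le k$, with constants depending only on $\alpha$ and $\beta$,*
$$
\mathcal E_0(k,N)\asymp
\begin{cases}
k, & d\le\sqrt k,\\[3pt]
(k/d)^2\log(ed^2/k), & \sqrt k<d\le k/2,\\[3pt]
\log k/\log(k/N), & d>k/2.
\end{cases}
$$
*The order is attained by (2.1) when $g_c$ is the $j$th smallest $p$-value, where $j=\lceil k^2/(4\max\{d^2,k\})\rceil$.*

The optimal rule is the order-statistic method of Wilkinson (1951). Theorem 3 shows that a fixed monotone function can guarantee an effective number of order $k$ exactly when $d=O(\sqrt k)$. If $d/k$ tends to a constant in $(0,1)$, however small, the best order is $\log k$. A rate of the same form as the middle case appears in Kotekal and Gao (2024), for a different model with independent observations and contaminated means.

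## 5 Conclusion and Discussions

In the common-mean normal model, adjusting the reference distribution gives the correct size but can leave most of the available information unused. For $N=o(k)$, no fixed monotone function improves on the limiting worst power of the minimum $p$-value. A further gain within the monotone framework requires the function itself to adapt to the dependence. Theorem 2 gives the cost of this adaptation when $N\le k^\gamma$.

These are worst-case results for one-sided normal tests. They do not rank the methods at a given $\Sigma$, and they do not concern the particular MiRKAT–MiHC pair studied by Yu et al. (2024). Convergence in (2.4) may be slow. We have not determined the exact constants in Theorem 2 when $B$ is at least of order $\log k$, or the minimax power of non-monotone functions when $N=k^\gamma$ with $\gamma>1/2$.

## Appendix A. Bounds for All Combining Functions

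### A.1 Tools

We use three published results.

**(E)** (Ehrhard, 1983.) Let $\nu$ be standard Gaussian measure on a Euclidean space, and let $K_0,K_1$ be convex sets with measures in $(0,1)$. For $0\le t\le1$,
$$
\Phi^{-1}\big(\nu((1-t)K_0+tK_1)\big)\ge(1-t)\Phi^{-1}(\nu(K_0))+t\Phi^{-1}(\nu(K_1)).
$$

**(W)** (Witsenhausen, 1975.) The maximal correlation of two random elements is the supremum of the correlations between square-integrable functions of them. If the pairs $(A_i,Z_i)$ are independent, the maximal correlation of $(A_1,\dots,A_k)$ and $(Z_1,\dots,Z_k)$ is the largest maximal correlation of a pair.

**(R)** (Raskutti et al., 2010, Theorem 1.) Let $\Sigma$ have unit diagonal, and let $\widehat\Sigma$ be as in Section 2.3. There are universal constants $c,c'>0$ such that, with probability at least $1-c'e^{-cB}$,
$$
(w'\widehat\Sigma w)^{1/2}\ge\tfrac14(w'\Sigma w)^{1/2}-9\sqrt{\log k/B}\,\|w\|_1\quad\text{for all }w\in\mathbb R^k.
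$$

For binary $A_i$, the squared maximal correlation of $(A_i,Z_i)$ equals $\operatorname{Var}(\mathbb E[A_i\mid Z_i])/\operatorname{Var}(A_i)$. A change of variable also gives
$$
\bar\Phi(x+y)\le\bar\Phi(x)e^{-xy-y^2/2},\qquad y\ge0.\tag{A.1}
$$

### A.2 Reduction to One Normal Observation

Take $\rho\in(0,1)$ and put $\sigma=\sqrt{1-\rho}$. Draw $A_1,\dots,A_k$ independently from Bernoulli$(\varepsilon_0)$. With independent standard normal variables $W,\xi_1,\dots,\xi_k$, set
$$
Z_i=\mu+\begin{cases}\xi_i,&A_i=1,\\ \sqrt\rho\,W+\sigma\xi_i,&A_i=0.\end{cases}\tag{A.2}
$$
Generate each $Y^b$ in the same way, with the same $A$, mean zero, a new factor $V_b$ and new noise. Given $A$, this is the model of Section 2. Its matrix $\Sigma_A$ lies in $\mathcal C(k,N)$ whenever $\sum_iA_i\ge N$.

Let $\mathcal G$ be generated by $Y$, $V=(V_1,\dots,V_B)$ and the random seed. Given $\mathcal G$, the $A_i$ are independent, with success probabilities that we denote by $\varepsilon_i$. Given $\mathcal G$ and $W=w$, the pairs $(A_i,Z_i)$ are independent. Let $r_i(w)$ be their conditional maximal correlations, which do not depend on $\mu$.

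Write $f_w$ for the $N(\sqrt\rho\,w,\sigma^2)$ density. The conditional density of $Z_i-\mu$ is $\varepsilon_i\phi+(1-\varepsilon_i)f_w$. In what follows $k\to\infty$, and every quantity not declared fixed may depend on $k$.

**Lemma A.1.** *Fix $K\ge1$, $\delta\ge0$ and $h>0$. Suppose $\mathbb P(\sum_iA_i\ge N)\to1$. Suppose also that deterministic $\tau,v>0$ and a $\mathcal G$-measurable $\Delta\to0$ in probability satisfy the following for all $|w|\le K$.*

*(a) $\max_i r_i(w)\le\Delta$.*

*(b) At $\mu=0$, every coordinatewise nondecreasing measurable $\psi:\mathbb R^k\to[0,1]$ satisfies*
$$
\mathbb E\psi(\tau(w-\delta)\mathbf 1+v\xi)-\Delta
\le\mathbb E[\psi(Z)\mid\mathcal G,W=w]
\le\mathbb E\psi(\tau(w+\delta)\mathbf 1+v\xi)+\Delta .
$$

*Then*
$$
\limsup\Pi_B(k,N,h\tau)\le\Phi\big(\Phi^{-1}(\alpha+2\bar\Phi(K))+h+2\delta\big)+2\bar\Phi(K).\tag{A.3}
$$
*If (b) holds for all measurable $\psi:\mathbb R^k\to[0,1]$, then (A.3) also covers non-monotone combining functions.*

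*Proof.* Take any sequence of tests. For $a\in\{0,1\}^k$, let $T_a(z)$ be the rejection indicator when $\Sigma=\Sigma_a$. Put $T_a=0$ if $\sum_ia_i<N$. Given $\mathcal G$, these functions are nondecreasing in $z$. They are also totally ordered pointwise, since they threshold the same function.

We first remove the dependence of the test on $A$. List the values $a$ so that $T_a$ increases. Divide $(0,1)$ into consecutive intervals of lengths $\mathbb P(A=a\mid\mathcal G)$, and put $T^{(u)}=T_a$ for $u$ in the interval of $a$. Set
$$
T^{(0)}=0,\qquad T^{(1)}=1,\qquad \bar T=\int_0^1T^{(u)}\,du .
$$
The function $\bar T$ is nondecreasing and depends only on $\mathcal G$.

Using additional randomness, draw $U$ uniformly from the interval of $A$. Given $\mathcal G$ and $W$, the variable $U$ is uniform on $(0,1)$, and $T_A=T^{(U)}$. Fix an integer $J$ and let $I_j=((j-1)/J,j/J]$. Conditionally on $\mathcal G$ and $W=w\in[-K,K]$, (W) and (a) give
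$$
\begin{aligned}
\mathbb E\,T_A(Z)&\le\sum_{j=1}^J\mathbb E\big[\mathbb P(U\in I_j\mid A)\,T^{(j/J)}(Z)\big]\\
&\le\frac1J\sum_{j=1}^J\mathbb E\,T^{(j/J)}(Z)+J\Delta
\ \le\ \mathbb E\,\bar T(Z)+\frac1J+J\Delta .
\end{aligned}
$$
Using left endpoints gives $\mathbb E\,T_A(Z)\ge\mathbb E\,\bar T(Z)-1/J-J\Delta$. Since $J$ is arbitrary, the two conditional expectations differ by $o_P(1)$, uniformly in $\mu$ and $|w|\le K$.

Now put $\Psi(t)=\mathbb E\,\bar T(\tau t\mathbf 1+v\xi)\in[0,1]$, where the expectation includes $\mathcal G$. Apply (b) to $\bar T$ and to $\bar T(\cdot+h\tau\mathbf 1)$, and then average over $\mathcal G$ and $W$. This yields
$$
\mathbb E\Psi(W-\delta)\le\alpha+2\bar\Phi(K)+o(1),
$$
$$
\mathbb E_{\mu=h\tau}T_A(Z)\le\mathbb E\Psi(W+h+\delta)+2\bar\Phi(K)+o(1).
$$
The worst power is at most $\mathbb E_{\mu=h\tau}T_A(Z)+o(1)$. The Neyman–Pearson lemma for $N(-\delta,1)$ against $N(h+\delta,1)$ now gives (A.3). Monotonicity was used only to apply (b). ∎

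### A.3 When the Independent Tests Are Rare

For $\lambda\ge1$ and $\lambda\rho<1$, completing the square gives
$$
\int\phi^\lambda f_w^{1-\lambda}=\frac{\sigma^\lambda}{\sqrt{1-\lambda\rho}}\exp\left\{\frac{\lambda(\lambda-1)\rho w^2}{2(1-\lambda\rho)}\right\}.\tag{A.4}
$$

**Lemma A.2.** *Suppose $L\to\infty$, and fix $\theta\in(0,1)$. Let $\lambda\ge1$ and $\rho>0$ satisfy $\lambda\rho\le\theta$ and*
$$
\limsup\frac1L\left(\frac{\log k}{\lambda}+\frac{\lambda\rho B}{1-\theta}\right)<1.\tag{A.5}
$$
*Then $\limsup\Pi_B(k,N,h\sqrt\rho)\le\Phi(h-z_\alpha)$ for every fixed $h>0$. If also $\lambda\le2$, this holds without monotonicity.*

*Proof.* Use (A.2) with $\varepsilon_0=NL/k=Le^{-L}\to0$. Chebyshev's inequality gives $\mathbb P(\sum_iA_i\ge N)\to1$. Note that $\sigma^2\ge1-\theta$. Fix $K\ge1$ and $\delta>0$. We verify the conditions of Lemma A.1 with $\tau=\sqrt\rho$ and $v=\sigma$.

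*Step 1: the replicates do not locate the independent tests.* Bayes' formula gives
$$
\varepsilon_i\le2\varepsilon_0\prod_{b=1}^B\frac{\phi(Y_i^b)}{f_{V_b}(Y_i^b)} .
$$
Since $\varepsilon_i=\mathbb E[A_i\mid\mathcal G]$,
$$
\mathbb E[\varepsilon_i^\lambda\mid V]=\mathbb E[A_i\varepsilon_i^{\lambda-1}\mid V]\le(2\varepsilon_0)^\lambda\prod_{b=1}^B\int\phi^\lambda f_{V_b}^{1-\lambda}.
$$
Put $\zeta=(\sum_{i=1}^k\varepsilon_i^\lambda)^{1/\lambda}$. By Jensen's inequality, (A.4) and $-\log(1-\lambda\rho)\le\lambda\rho/(1-\theta)$,
$$
\mathbb E[\zeta\mid V]\le2L\exp\left\{-L+\frac{\log k}{\lambda}+\frac{\lambda\rho(B+\|V\|^2)}{2(1-\theta)}\right\}.
$$
The centered variable $\lambda\rho(\|V\|^2-B)$ has variance $2(\lambda\rho)^2B=O(L)$. By (A.5), the right side therefore tends to zero in probability, and so does $\zeta$. Since $\lambda\ge1$,
$$
\max_{1\le i\le k}\varepsilon_i\to0\quad\text{and}\quad\sum_{i=1}^k\varepsilon_i^\lambda\to0\qquad\text{in probability}.\tag{A.6}
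$$

From now on, take $\mu=0$ and condition on $\mathcal G$ and $W=w\in[-K,K]$.

*Step 2: condition (a).* Let $\pi_i(z)=\mathbb P(A_i=1\mid Z_i=z)$. When $\varepsilon_i\le1/2$,
$$
r_i(w)^2\le\frac{\mathbb E\,\pi_i(Z_i)^2}{\varepsilon_i(1-\varepsilon_i)}=\frac{\int\pi_i\phi}{1-\varepsilon_i}\le2\int\min\{1,2\varepsilon_i\phi/f_w\}\,\phi .
$$
The ratio $\phi/f_w$ is bounded on each compact interval, uniformly over $\rho\le\theta$ and $|w|\le K$. Thus (a) follows from (A.6).

*Step 3: condition (b).* Put $\ell_i=\log(1/\varepsilon_i)$ and $x_i=\sqrt{2(\lambda-1)\ell_i}$. Obtain $\widetilde Z$ from $Z$ by replacing $\xi_i$ with $\min(\xi_i,x_i)$ whenever $A_i=1$. Then
$$
\mathbb P(\widetilde Z\ne Z)\le\sum_i\varepsilon_ie^{-x_i^2/2}=\sum_i\varepsilon_i^\lambda.\tag{A.7}
$$

Fix $i$ and drop the subscript. Define
$$
X=\frac{\widetilde Z-\sqrt\rho\,w}{\sigma},\qquad
\delta'=\frac{\delta\sqrt\rho}{\sigma},\qquad
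D=\frac{(1-\sigma)x+(K+\delta)\sqrt\rho}{\sigma}\ \ge\ \delta'.
$$
We claim that $X$ is stochastically smaller than $N(\delta',1)$ once $\ell$ exceeds a constant depending only on $\theta,K,\delta$.

If $A=0$, then $X=\xi$. If $A=1$, then $X\le\min(\xi,x)+D$. Hence $\mathbb P(X>t)\le\bar\Phi(t)$ for $t\ge x+D$. For $t<x+D$,
$$
\mathbb P(X>t)\le\bar\Phi(t)+\varepsilon D\int_0^1\phi(t-Du)\,du .
$$
For such $t$ and $0\le u\le1$,
$$
\log\frac{\phi(t-Du)}{\phi(t-\delta'u)}=\int_{\delta'u}^{Du}(t-y)\,dy\le\int_0^D(x+D-y)\,dy=xD+\frac{D^2}2 .
$$
It follows that
$$
\mathbb P(X>t)\le\bar\Phi(t)+Q\,\{\bar\Phi(t-\delta')-\bar\Phi(t)\},\qquad Q=\varepsilon\,\frac D{\delta'}\,e^{xD+D^2/2}.
$$

It remains to show $Q\le1$. We have
$$
\frac{\rho x^2}{2\sigma^2}=\frac{\lambda\rho-\rho}{1-\rho}\,\ell\le\theta\ell .
$$
Using $1-\sigma\le\rho$ and $x+D=\{x+(K+\delta)\sqrt\rho\}/\sigma$, we obtain for $\ell\ge1$
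$$
\frac D{\delta'}\le\frac{\sqrt\rho\,x+K+\delta}{\delta}\le C\sqrt\ell,
$$
$$
xD+\frac{D^2}{2}=\frac{\rho x^2+2(K+\delta)\sqrt\rho\,x+(K+\delta)^2\rho}{2\sigma^2}\le\theta\ell+C\sqrt\ell,
$$
where $C$ depends only on $\theta,K,\delta$. Thus $Q\le C\sqrt\ell\,e^{-(1-\theta)\ell+C\sqrt\ell}\le1$ for large $\ell$, which proves the claim.

By (A.6), with probability tending to one, every $\widetilde Z_i$ is stochastically smaller than $N(\sqrt\rho(w+\delta),\sigma^2)$. The coordinates are conditionally independent, so a coordinatewise coupling and (A.7) give the upper inequality in (b). Replacing $w$ by $-w$ and $\psi(z)$ by $1-\psi(-z)$ gives the lower inequality. Apply Lemma A.1, and let $K\to\infty$ and $\delta\downarrow0$.

*Step 4: non-monotone functions.* Suppose $\lambda\le2$. For $u\ge-1$,
$$
(\sqrt{1+u}-1)^2\le\min(u^2,|u|)\le|u|^\lambda .
$$
The squared Hellinger distance between $\varepsilon_i\phi+(1-\varepsilon_i)f_w$ and $f_w$ is therefore at most
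$$
\varepsilon_i^\lambda\int|\phi/f_w-1|^\lambda f_w\le\varepsilon_i^\lambda\Big(1+\int\phi^\lambda f_w^{1-\lambda}\Big)\le C_{\theta,K}\,\varepsilon_i^\lambda,
$$
by (A.4). Squared Hellinger distance is subadditive over products. By (A.6), the conditional law of $Z$ is within $o_P(1)$ of $f_w^{\otimes k}$ in total variation. Hence (b) holds for every measurable $\psi$, with $\delta=0$. ∎

### A.4 When the Correlated Tests Are a Minority

**Lemma A.3.** *Suppose $d=k-N\le k/2$ and $\Lambda=\log(d^2/k)\to\infty$. Then $\mathcal E_0(k,N)=O((k/d)^2\Lambda)$.*

*Proof.* Fix $K$ large and $h,\delta\in(0,1)$ small, so that the right side of (A.3) is below $\beta$. Use (A.2) with $\mathbb P(A_i=0)=\varepsilon:=d/(2k)$. Since $d\to\infty$, we have $\mathbb P(\sum_iA_i\ge N)\to1$. For a small fixed $\kappa\in(0,1)$, put
$$
x=\sqrt{8\Lambda},\qquad\sqrt\rho=\kappa/x,\qquad\tau=\varepsilon\sqrt\rho,\qquad v=1.
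$$
At $\mu=0$ and given $W=w$, the $Z_i$ are independent with density $f=(1-\varepsilon)\phi+\varepsilon f_w$. Since $\rho\to0$,
$$
r_i(w)^2=\varepsilon(1-\varepsilon)\int\frac{(f_w-\phi)^2}{f}\le\varepsilon\int\frac{(f_w-\phi)^2}{\phi}\to0
$$
uniformly for $|w|\le K$. This is condition (a).

For (b), let $F$ be the distribution function of $f$. Let $G(t)=\Phi(t-\tau(w+\delta))$, with density $g$. For $|t|\le x$ and large $k$,
$$
(t-\sqrt\rho\,w)/\sigma=t-y\quad\text{with}\quad|y-\sqrt\rho\,w|\le2\kappa\sqrt\rho .
$$
Also, whenever $|t|\le x$ and $|y|\le(K+2)\sqrt\rho$,
$$
\Phi(t)-\Phi(t-y)=\phi(t)\int_0^ye^{tu-u^2/2}\,du=y\,\phi(t)\{1+O_K(\kappa)\}.
$$
On $[-x,x]$ it follows that
$$
\Phi-F=\tau\phi\,\{w+O_K(\kappa)\},\qquad\Phi-G=\tau\phi\,\{w+\delta+O_K(\kappa)\}.
$$
Choose $\kappa$, depending only on $K$ and $\delta$, so that $F>G$ on this interval.

The distribution function $\max(F,G)$ defines a law stochastically smaller than $G$. Its density equals $f$ on $[-x,x]$, and equals $f$ or $g$ almost everywhere else. Its squared Hellinger distance from $F$ is thus at most
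$$
\int_{|t|>x}(\sqrt f-\sqrt g)^2\le2\int_{|t|>x}\big\{(f/\phi-1)^2+(g/\phi-1)^2\big\}\phi\le C_K\,\varepsilon^2e^{-x^2/4}.
$$
The last step uses the Cauchy–Schwarz inequality and the fact that $f/\phi-1$ and $g/\phi-1$ have $L^4(\phi)$ norms $O_K(\varepsilon)$.

Since $k\varepsilon^2e^{-x^2/4}\le e^{-\Lambda}\to0$, the two $k$-fold products are within $o(1)$ in total variation. This proves the upper inequality in (b), and reflection proves the lower one. Lemma A.1 gives $\Pi_0(k,N,h\tau)<\beta$ for large $k$. Finally, $\tau\asymp d/(k\sqrt\Lambda)$. ∎

## Appendix B. Proofs of the Main Results

### B.1 Proof of Theorem 1

*Upper bound on power.* Fix $\theta\in(0,1)$, and take $\lambda=1/(\theta s^2)$ and $\rho=\theta^2s^2$. Then $\lambda\ge1$, $\lambda\rho=\theta$ and $(\log k)/\lambda=\theta L$. Since $B=o(L)$, Lemma A.2 gives
$$
\limsup\Pi_B(k,N,hs)\le\Phi(h/\theta-z_\alpha).
$$
Let $\theta\uparrow1$. Under the assumption of (iii), $s^2\ge1-\gamma>1/2$. Then $\lambda\le2$ for $\theta$ near one, so the bound also covers non-monotone functions.

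*Power of the minimum $p$-value.* Take any $\Sigma\in\mathcal C(k,N)$, and let $F$ be the null distribution function of $\max_iZ_i$. It is continuous. Under the null, write $Z_i=v_i'\xi$ with unit vectors $v_i$. Applying (E) to the convex sets $\{y:\max_iv_i'y\le t\}$ shows that $\Phi^{-1}\circ F$ is concave where $F>0$.

Let $F(t)=1-\alpha$. The power at $\mu$ is $1-F(t-\mu)$. Suppose $z>z_\alpha$ and $k\bar\Phi(u)\le\bar\Phi(z)$. The union bound gives $\Phi^{-1}(F(u))\ge z$, so $u>t$. Comparing the slopes on $[t-\mu,t]$ and $[t,u]$ yields
$$
1-F(t-\mu)\ge\Phi\!\left(\mu\,\frac{z-z_\alpha}{u-t}-z_\alpha\right).\tag{B.1}
$$
This also holds trivially if $F(t-\mu)=0$.

For fixed $k$, let $z\to\infty$ with $k\bar\Phi(u)=\bar\Phi(z)$. Then $u/z\to1$, so the power is always at least $\Phi(\mu-z_\alpha)$. This settles subsequences with bounded $N$, along which $s\to1$.

Suppose now that $N\to\infty$. Define $x$ by $\bar\Phi(x)=1/N$, so that $x^2\sim2\log N$. The independent statistics give
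$$
1/2\le F(t)\le e^{-N\bar\Phi(t)},
$$
and hence $t>x$. Put $y=2L/x$ and $u=x+y$. By (A.1),
$$
k\bar\Phi(u)\le\exp(-L-2L^2/x^2)=:\bar\Phi(z).
$$
Here $z\to\infty$ and $z^2\sim2L(1+2L/x^2)$. Therefore
$$
\frac{(z-z_\alpha)^2}{(u-t)^2}\ge\frac{(z-z_\alpha)^2}{y^2}\sim\frac{x^2+2L}{2L}\sim\frac1{s^2}.
$$
By (B.1), the power at $\mu=hs$ is at least $\Phi(h-z_\alpha)-o(1)$, uniformly in $\Sigma$.

This proves all the power limits. The formula for $\mathcal E_B$ follows by taking $h$ on either side of $z_\alpha+\Phi^{-1}(\beta)$. ∎

### B.2 Proof of Theorem 2

It suffices to show that every sequence of parameters has a subsequence along which the two sides have the same order. Test (2.5) always has effective number at least one, because $\widehat w'\Sigma\widehat w\le1$. Together with (2.3), this settles bounded $k$. We may thus assume $k\to\infty$, and then $L\ge(1-\gamma)\log k\to\infty$.

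Apply Lemma A.2 with
$$
\theta=\frac12,\qquad\lambda=\frac2{s^2},\qquad\rho=\frac{s^2L}{16(B+L)}.
$$
We have $\lambda\rho\le1/8$, and the left side of (A.5) is at most $3/4$. Hence
$$
\mathcal E_B(k,N)\le\frac{1+o(1)}{\rho}\le\frac{16+o(1)}{(1-\gamma)^2}\Big(1+\frac B{\log k}\Big).
$$
With (2.3), this is the required upper bound.

For $B<\log k$, an effective number of one already has the required order. For $B\ge\log k$, let $w_0$ put equal weights on $N$ independent statistics. Then $w_0'\widehat\Sigma w_0$ is distributed as $\chi^2_B/(BN)$, so it is at most $4/N$ with probability tending to one. By (R) and the definition of $\widehat w$,
$$
(\widehat w'\Sigma\widehat w)^{1/2}\le R:=8/\sqrt N+36\sqrt{\log k/B}
$$
with probability tending to one, uniformly in $\Sigma$. On this event the conditional power is at least $\Phi(\mu/R-z_\alpha)$. The effective number of (2.5) is therefore at least $(1-o(1))R^{-2}$, which has the required order. ∎

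### B.3 Proof of Proposition 1

Take $Z_1,\dots,Z_N$ independent and $Z_N=\dots=Z_k$. Each method rejects for large values of $S=k^{-1}\sum_iH(Z_i)$. In each case $H$ is continuous and strictly increasing, and
$$
|H(z)|\le C/\bar\Phi(|z|)\le C'(1+|z|)e^{z^2/2}.
$$
Fix $r\in(\gamma,1)$. Then $\mathbb E|H(Z_i)|^r<\infty$ under both the null and the fixed alternative. By subadditivity of $t\mapsto t^r$,
$$
\mathbb E\Big|k^{-1}\sum_{i<N}H(Z_i)\Big|^r=O(k^{\gamma-r})\to0.
$$
Thus $S-H(Z_N)\to0$ in probability under both hypotheses. The exact critical value tends to $H(z_\alpha)$, and the power tends to $\Phi(\mu-z_\alpha)$. ∎

### B.4 Proof of Theorem 3

We again argue along subsequences. Let $M_j$ be the $j$th largest $Z_i$, with $j$ as in the theorem. For bounded $k$, the null laws of $M_j$ are uniformly tight, since $|M_j|\le\max_i|Z_i|$. Its effective number is then bounded below, and (2.3) completes this case. Assume $k\to\infty$.

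*Upper bounds.* If $k/N\to\infty$, use Theorem 1. If $d^2/k$ is bounded, the claimed order is $k$, and (2.3) applies. If $d^2/k\to\infty$ and $d\le k/2$, use Lemma A.3. In the remaining case, $N<k/2$ and $k/N$ is bounded. The classes $\mathcal C(k,N)$ decrease with $N$, so Lemma A.3 gives
$$
\mathcal E_0(k,N)\le\mathcal E_0(k,\lceil k/2\rceil)=O(\log k).
$$

*Attainment.* Put $R(t)=\#\{i:Z_i>t\}$, so that $M_j>t$ exactly when $R(t)\ge j$. If $\mathbb P_{0,\Sigma}(M_j>t)\le\alpha$, then test (2.1) rejects whenever $M_j>t$. There are three cases.

*Case 1: $k/N\to\infty$.* Here $j=1$ eventually, and Theorem 1(ii) applies.

*Case 2: $N/k$ and $d/k$ are bounded away from zero.* Here $j$ is bounded and the claimed order is $\log k$. Choose $t$ with $k\bar\Phi(t)=\alpha$. Then $t\sim\sqrt{2\log k}$ and $\mathbb P_{0,\Sigma}(M_j>t)\le\alpha$.

Under the alternative, the number of the $N$ independent statistics exceeding $t$ is binomial. By (A.1), its mean is
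$$
N\bar\Phi(t-\mu)\ge(\alpha N/k)\,e^{\mu(t-\mu)}.
$$
At $\mu=C/\sqrt{\log k}$, this can be made arbitrarily large by the choice of $C$. Chebyshev's inequality then gives power at least $\beta$.

*Case 3: $d/k\to0$.* Put $d_*=\max(d,\sqrt k)$ and $u=k/(4d_*^2)\le1/4$, so that $j=\lceil ku\rceil$. Under the null, bound the contribution of the independent statistics to $R(t)$ by its standard deviation, and that of the others by the triangle inequality. When $\bar\Phi(t)\le2u$, this gives
$$
\mathbb E\,|R(t)-k\bar\Phi(t)|\le\sqrt{2ku}+4d_*u\le7d_*u.\tag{B.2}
$$

Let $C=7/\min(\alpha,1-\beta)$ and $\eta=Cd_*/k$, so that $\eta\le1/2$ eventually. Define $t_-<t_+$ by $\bar\Phi(t_\pm)=u(1\mp\eta)$. By (B.2) and Markov's inequality,
$$
\mathbb P_{0,\Sigma}(M_j>t_+)\le\alpha,\qquad\mathbb P_{0,\Sigma}(M_j\le t_-)\le1-\beta .
$$
The power at $\mu=t_+-t_-$ is therefore at least $\beta$.

Since $\bar\Phi(t_-)\le3u/2\le3/8$, we have $t_-\ge c\sqrt{\log(1/u)}$ for a universal $c>0$. By (A.1),
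$$
t_+-t_-\le\frac1{t_-}\log\frac{1+\eta}{1-\eta}=O\!\left(\frac{d_*}{k\sqrt{\log(4d_*^2/k)}}\right).
$$
This gives the claimed order in the first two ranges of the theorem. ∎
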